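# Density of properly optimal elements of convex sets with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed ordering cone, the theorem of Arrow, Barankin and Blackwell states that the properly efficient elements of a compact convex set are dense among its efficient elements. We study this theorem for an upper continuous ordering map $\mathcal D$ whose values are closed convex cones with bounded bases. Without any transitivity assumption we show that the properly minimal elements of a compact convex set found by linear scalarization form a dense subset of its locally nondominated elements. If $\mathcal D$ is continuous and the cones are solid, then the properly minimal elements are dense among the minimal elements of every compact convex set if and only if $d\in\mathcal D(y)$ implies $d\in\mathcal D(y+d)$. For locally Lipschitz ordering maps on Banach spaces this condition yields norm density on all weakly compact convex sets. For compact convex sets we also settle the density question for properly nondominated elements in the sense of Henig and of Borwein and, for locally Lipschitz maps with solid cones whose union is pointed, in the sense of Benson.

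**Key Words:** vector optimization, variable ordering structure, proper efficiency, Arrow–Barankin–Blackwell theorem, variational inequality

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 49J40

## 1 Introduction

A variable ordering structure assigns to each element $y$ of the objective space its own cone $\mathcal D(y)$ of unfavorable directions. A candidate can then be compared with a competitor by the cone of the competitor or by its own cone. The first choice leads to the nondominated elements of Yu [24], the second to the minimal elements, see [5, 8]. The underlying relations need not be transitive and may have cycles.

Properly optimal elements in the sense of Henig, Benson and Borwein were defined for these structures by Eichfelder and Kasimbeyli [11]. Eichfelder and Gerlach [9] related the resulting six notions to each other and scalarized them by the functionals
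$$\varphi_{\bar y}(y)=\ell(y)(y-\bar y),\qquad \ell(y)\in\mathcal D(y)^*. \tag{1}$$
Further notions and optimality conditions can be found in [7, 21].

A notion of proper optimality should discard only exceptional optimal elements. For a fixed cone this is guaranteed by the density theorem of Arrow, Barankin and Blackwell [1]. It was extended to weakly compact convex sets and cones with a bounded base by Jahn [16] and Petschke [20]; see [2, 6, 14] for later developments. Two other basic facts about convex problems with a fixed cone are the connectedness of the efficient set [19] and its stability under perturbations [18]. To our knowledge, the density question has not been answered for variable ordering structures.

In this paper we answer it for upper continuous ordering maps whose cones are closed and have bounded bases. In finite dimensions this only means that the cones are pointed and that the graph of $\mathcal D$ is closed.

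The first result links the two optimality concepts. Every element of a compact convex set equals, or is dominated by, a limit of properly minimal elements. Hence the properly *minimal* elements approximate all *nondominated* elements. No relation between the cones at different points is needed beyond upper continuity. The proof chooses the map $\ell$ in (1) continuously and then solves the variational inequality defined by $\ell$.

The minimal elements need not be approximated. This is decided by the condition
$$d\in\mathcal D(y)\ \Longrightarrow\ d\in\mathcal D(y+d)\qquad\text{for all } y,d\in Y. \tag{R}$$
For continuous maps with solid cones, (R) is necessary and sufficient for the density of the properly minimal elements among the minimal elements of all compact convex sets. The same is true for the connectedness and for the lower stability of the minimal sets. So the three classical theorems hold together or fail together, and they can hold for relations with cycles. For locally Lipschitz maps on Banach spaces which satisfy (R) we also extend Petschke's theorem on weakly compact convex sets. This needs a different proof, which uses no fixed point theorem.

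Section 2 contains the definitions and some elementary facts. The density theorems are proved in Section 3. In Section 4 we show that the conditions are necessary and treat the properly nondominated elements.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space with dual $Y^*$. We write $B(y,r)$ for the closed ball, $T(\Omega,y)$ for the contingent cone to $\Omega$ at $y$, and $K^*$ for the dual cone of a cone $K$. A cone is *solid* if it has interior points. Recall that
$$\operatorname{int}(K^*)=\{l\in Y^*\mid \exists\,\alpha>0:\ l(k)\ge\alpha\|k\|\ \ \forall k\in K\}.$$
A closed convex cone *has a bounded base* if this set is nonempty. Such a cone is pointed, and in finite dimensions the converse holds.

For cones $K,C$ put $e(K,C):=\sup\{\operatorname{dist}(k,C)\mid k\in K,\ \|k\|\le1\}$. A cone-valued map $\mathcal D\colon Y\to2^Y$ is called

- *upper continuous* if $e(\mathcal D(x),\mathcal D(y))\to0$ as $x\to y$, for every $y$;
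- *continuous* if in addition $e(\mathcal D(y),\mathcal D(x))\to0$ as $x\to y$, for every $y$;
- *locally Lipschitz* if every point has a neighborhood on which $e(\mathcal D(x),\mathcal D(z))\le L\|x-z\|$ for some $L>0$.

**Throughout the paper, $\mathcal D$ is upper continuous and each $\mathcal D(y)$ is a nontrivial closed convex cone with a bounded base.** The set $A\subseteq Y$ is nonempty, and
$$M:=\bigcup_{a\in A}(a+\mathcal D(a)).$$

**Definition 2.1.** Let $\bar y\in A$.

(a) $\bar y$ is *nondominated*, $\bar y\in\operatorname{Nd}(A)$, if $\bar y-y\notin\mathcal D(y)$ for all $y\in A\setminus\{\bar y\}$. It is *locally nondominated*, $\bar y\in\operatorname{LNd}(A)$, if $\bar y\in\operatorname{Nd}(A\cap B(\bar y,r))$ for some $r>0$.

(b) $\bar y$ is *minimal*, $\bar y\in\operatorname{Min}(A)$, if $\bar y-y\notin\mathcal D(\bar y)$ for all $y\in A\setminus\{\bar y\}$.

(c) $\bar y\in\operatorname{Pos}(A)$ if there is $l\in\operatorname{int}(\mathcal D(\bar y)^*)$ with $l(y-\bar y)\ge0$ for all $y\in A$.

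The properly nondominated (nd) and properly minimal (m) elements are defined as in [9, 11].

**Definition 2.2.** Let $\bar y\in A$.

(a) (Henig) $\bar y\in\operatorname{ndGHe}(A)$, respectively $\bar y\in\operatorname{mGHe}(A)$, if $\bar y$ is nondominated, respectively minimal, w.r.t. some map $\mathcal K$ whose values are convex cones with $\mathcal D(y)\setminus\{0\}\subseteq\operatorname{int}\mathcal K(y)$ for all $y$.

(b) (Benson) $\bar y\in\operatorname{ndBe}(A)$ if $\bar y\in\operatorname{Nd}(\bar y+\operatorname{cl}\operatorname{cone}(M-\bar y))$, and $\bar y\in\operatorname{mBe}(A)$ if $\bar y\in\operatorname{Min}(\bar y+\operatorname{cl}\operatorname{cone}(A+\mathcal D(\bar y)-\bar y))$.

(c) (Borwein) $\bar y\in\operatorname{ndBo}(A)$ if $\bar y\in\operatorname{Nd}(\bar y+T(M,\bar y))$, and $\bar y\in\operatorname{mBo}(A)$ if $\bar y\in\operatorname{Min}(\bar y+T(A+\mathcal D(\bar y),\bar y))$.

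By [9, Lemmas 3.2, 3.3, 3.7(i), Theorem 3.8(i)], properly minimal elements are minimal, properly nondominated elements are nondominated, and each Benson notion implies the corresponding Borwein notion.

**Lemma 2.3.** *The following holds:*

(i) *The graph of $\mathcal D$ is closed.*

(ii) *If $l\in\operatorname{int}(\mathcal D(y)^*)$, then there is $\alpha>0$ such that $l(d)\ge\alpha\|d\|$ for all $x$ near $y$ and all $d\in\mathcal D(x)$.*

(iii) *If $v\notin-\mathcal D(y)$, then $l(v)>0$ for some $l\in\operatorname{int}(\mathcal D(y)^*)$.*

(iv) *If $\mathcal D$ is continuous, then $\{(y,d)\mid d\in\operatorname{int}\mathcal D(y)\}$ is open.*

*Proof.* (i) For $d\in\mathcal D(x)$ we have $\operatorname{dist}(d,\mathcal D(y))\le\|d\|\,e(\mathcal D(x),\mathcal D(y))$, and $\mathcal D(y)$ is closed.

(ii) Let $l\ge2\alpha\|\cdot\|$ on $\mathcal D(y)$. If $e(\mathcal D(x),\mathcal D(y))<\eta$, then each unit vector $d\in\mathcal D(x)$ satisfies $l(d)\ge2\alpha(1-\eta)-\|l\|\eta$. For small $\eta$ this is at least $\alpha$.

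(iii) Separation gives $l\in\mathcal D(y)^*$ with $l(v)>0$. Add a small positive multiple of an element of $\operatorname{int}(\mathcal D(y)^*)$.

(iv) Let $B(d,2\rho)\subseteq\mathcal D(y)$. For $x$ near $y$, all points of this ball have distance less than $\rho/2$ from $\mathcal D(x)$. Suppose $d'\in B(d,\rho)\setminus\mathcal D(x)$. Then $l(d')<0$ for some $l\in\mathcal D(x)^*$ of norm one, and $l(z)<-\rho/2$ for some $z\in B(d',\rho)$. Thus $\operatorname{dist}(z,\mathcal D(x))>\rho/2$, a contradiction. Hence $B(d,\rho)\subseteq\mathcal D(x)$. $\square$

**Lemma 2.4.** *The following holds:*

(i) $\operatorname{Pos}(A)\subseteq\operatorname{mGHe}(A)\cap\operatorname{mBe}(A)\cap\operatorname{LNd}(A)$.

(ii) *If $x\in A$ and $T(A,x)\cap(-\mathcal D(x))\ne\{0\}$, then $x$ is not properly minimal in any of the three senses.*

(iii) *If $A$ is convex, $x\in\operatorname{Pos}(A\cap B(\bar y,r))$ and $\|x-\bar y\|<r$, then $x\in\operatorname{Pos}(A)$.*

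*Proof.* (i) Let $x\in\operatorname{Pos}(A)$ with functional $l$. For Henig's notion take $\mathcal K(x)=\{v\mid l(v)>0\}\cup\{0\}$ and $\mathcal K(y)=Y$ for $y\neq x$. For Benson's notion note that $l\ge0$ on $\operatorname{cl}\operatorname{cone}(A+\mathcal D(x)-x)$. If $y\in A\setminus\{x\}$ is near $x$, then $x-y\in\mathcal D(y)$ would give $l(x-y)>0$ by Lemma 2.3(ii). So $x\in\operatorname{LNd}(A)$.

(ii) Let $v\neq0$ lie in the intersection. As $v\in T(A+\mathcal D(x),x)$, the element $x$ is not in $\operatorname{mBo}(A)$, hence not in $\operatorname{mBe}(A)$. Write $v=\lim\lambda_n(a_n-x)$ with $a_n\in A$ and $\lambda_n>0$. For any map $\mathcal K$ as in Definition 2.2(a) we have $-v\in\operatorname{int}\mathcal K(x)$, so $x-a_n\in\mathcal K(x)\setminus\{0\}$ for large $n$.

(iii) A local minimizer of a linear functional on a convex set is a global one. $\square$

Since the values of $\mathcal D$ are cones, (R) gives $d\in\mathcal D(y+td)$ for all $d\in\mathcal D(y)$ and $t\ge0$. It also gives
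$$\operatorname{Min}(A)\subseteq\operatorname{Nd}(A)\quad\text{for all }A, \tag{2}$$
and two-point sets show that (2) is equivalent to (R). Written for half-spaces $\{d\mid F(y)(d)\ge0\}$, condition (R) is the pseudomonotonicity of $F$ in the sense of Karamardian [17].

**Example 2.5.** Let $p\colon Y\to Y^*$ be locally Lipschitz with $\|p(y)\|>1$ for all $y$. Consider, as in [10], the Bishop–Phelps cones
$$\mathcal D(y)=\{d\mid\|d\|\le p(y)(d)\}.$$
Locally there is $w$ with $p(z)(w)\ge\|w\|+1$ for all $z$, and then $d\in\mathcal D(x)$ implies $d+\|p(x)-p(z)\|\|d\|w\in\mathcal D(z)$. So the cones are solid and $\mathcal D$ is locally Lipschitz. If $p$ is monotone, then (R) holds.

In the Euclidean space $\mathbb R^3$ take the monotone map $p(y)=(-y_2,y_1,2)$. Each of the points $(2,0,0)$, $(0,2,0)$, $(-2,0,0)$, $(0,-2,0)$ dominates the next one, cyclically. Thus (R) allows cycles.

For the same map let $A$ be the unit circle in the plane $y_3=0$. If $z\neq y$ arises from $y\in A$ by a rotation through the angle $t$, then
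$$p(y)(z-y)=p(z)(z-y)=\sin t<\|z-y\|.$$
So all points of $A$ are minimal and nondominated. None is properly minimal, by Lemma 2.4(ii), because the tangent vector $(-y_2,y_1,0)$ lies in $\mathcal D(y)$. Hence convexity cannot be dropped from the theorems in Section 3.

## 3 Density results

### 3.1 Compact convex sets

For a map $\ell\colon A\to Y^*$ put
$$\operatorname{Sol}(\ell,A):=\{x\in A\mid\ell(x)(a-x)\ge0\ \ \forall a\in A\}.$$
We use Browder's form of the Hartman–Stampacchia theorem.

**Lemma 3.1.** [3] *If $A$ is compact and convex and $\ell\colon A\to Y^*$ is norm continuous, then $\operatorname{Sol}(\ell,A)\ne\emptyset$.*

The next lemma uses the functional (1) to prescribe where these solutions lie. The combination of continuous selections with a fixed point theorem is familiar from equilibrium theory without transitivity [13].

**Lemma 3.2.** *Let $A$ be compact and convex, let $\bar y\in A$, and let $O$ be an open set containing*
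$$P:=\{y\in A\mid\bar y-y\in\mathcal D(y)\}.$$
*Then there are an open set $W\supseteq A$ and a continuous map $\ell\colon W\to Y^*$ with $\ell(y)\in\operatorname{int}(\mathcal D(y)^*)$ for all $y\in W$ and*
$$\emptyset\ne\operatorname{Sol}(\ell,A)\subseteq O\cap\operatorname{Pos}(A).$$

*Proof.* For $y\in A\setminus P$, Lemma 2.3(ii),(iii) gives $l_y\in Y^*$ and an open ball $U_y$ around $y$ such that
$$l_y\in\operatorname{int}(\mathcal D(x)^*)\quad\text{and}\quad l_y(x-\bar y)>0\qquad\text{for all }x\in U_y.$$
For $y\in P$ choose $l_y$ and an open ball $U_y\subseteq O$ around $y$ with the first of these two properties.

Finitely many balls $U_{y_1},\dots,U_{y_n}$, of radii $r_i$, cover $A$. On their union $W$ define
$$\ell(x):=\sum_{i=1}^n\max\{r_i-\|x-y_i\|,0\}\;l_{y_i}.$$
This map is continuous and $\ell(x)\in\operatorname{int}(\mathcal D(x)^*)$. So $\operatorname{Sol}(\ell,A)$ is contained in $\operatorname{Pos}(A)$, and it is nonempty by Lemma 3.1.

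If $x\in A\setminus O$, only centers $y_i\notin P$ contribute to $\ell(x)$. Then $\varphi_{\bar y}(x)=\ell(x)(x-\bar y)>0$, and the choice $a=\bar y$ shows that $x\notin\operatorname{Sol}(\ell,A)$. $\square$

**Theorem 3.3.** *Let $A$ be compact and convex. Then the following holds:*

(i) *For every $\bar y\in A$ there is $x\in\operatorname{cl}\operatorname{Pos}(A)$ with $\bar y\in x+\mathcal D(x)$.*

(ii) $\operatorname{Pos}(A)\subseteq\operatorname{LNd}(A)\subseteq\operatorname{cl}\operatorname{Pos}(A)$. *In particular, $\operatorname{Nd}(A)\subseteq\operatorname{cl}\operatorname{Pos}(A)$.*

(iii) *$\operatorname{Nd}(A)$ lies in a single connected component of $\operatorname{cl}\operatorname{Pos}(A)$. If $\operatorname{Pos}(A)\subseteq\operatorname{Nd}(A)$, then $\operatorname{Pos}(A)$ is connected.*

(iv) *If compact convex sets $A_n$ converge to $A$ in the Hausdorff metric, then $\operatorname{dist}(\bar y,\operatorname{Pos}(A_n))\to0$ for every $\bar y\in\operatorname{Nd}(A)$.*

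*Proof.* (i) Otherwise Lemma 3.2 applies with $O=Y\setminus\operatorname{cl}\operatorname{Pos}(A)$ and gives a point of $O\cap\operatorname{Pos}(A)$, which is absurd.

(ii) The first inclusion is Lemma 2.4(i). Let $\bar y$ be nondominated in $A':=A\cap B(\bar y,r)$. The point $x$ given by (i) for the set $A'$ must equal $\bar y$. So $\bar y\in\operatorname{cl}\operatorname{Pos}(A')$, and Lemma 2.4(iii) applies.

(iii) Let $O_0,O_1$ be disjoint open sets which cover $\operatorname{Pos}(A)$. We claim that they cannot both meet $\operatorname{Nd}(A)$. This gives the second assertion. It also gives the first, since two components of a compact metric space can be separated by a partition into two open sets.

Suppose that $\bar y_i\in O_i\cap\operatorname{Nd}(A)$ for $i=0,1$. For $\bar y_i$ the set $P$ is $\{\bar y_i\}$, so Lemma 3.2 gives maps $\ell_i$ with $\operatorname{Sol}(\ell_i,A)\subseteq O_i$. Put $\ell_t:=(1-t)\ell_0+t\ell_1$. The set
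$$C:=\bigcup_{t\in[0,1]}\operatorname{Sol}(\ell_t,A)\subseteq\operatorname{Pos}(A)$$
is compact, being the projection of a closed subset of $[0,1]\times A$. Hence $C\cap O_0$ and $C\cap O_1$ are disjoint compact sets. Choose a continuous $\theta\colon A\to[0,1]$ which equals $1$ on the first and $0$ on the second.

Lemma 3.1, applied to $x\mapsto\ell_{\theta(x)}(x)$, gives a point $x\in\operatorname{Sol}(\ell_{\theta(x)},A)\subseteq C$. If $x\in O_0$, then $\theta(x)=1$ and so $x\in O_1$. If $x\in O_1$, then likewise $x\in O_0$. Both are impossible.

(iv) Let $O$ be any open ball around $\bar y$ and take $W$ and $\ell$ from Lemma 3.2. For large $n$ we have $A_n\subseteq W$, and there is $x_n\in\operatorname{Sol}(\ell,A_n)\subseteq\operatorname{Pos}(A_n)$. Every subsequence of $(x_n)$ has a cluster point in $A$, and each cluster point lies in $\operatorname{Sol}(\ell,A)\subseteq O$. So $x_n\in O$ for large $n$. $\square$

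For a constant cone and a convex set, $\operatorname{LNd}(A)$ is the efficient set, so (ii) reduces to the classical density theorem. In finite dimensions the proof of (ii) applies to every closed convex set. The device used in (iii) is the one by which Browder's continuation theorem is derived from Brouwer's theorem in [22].

The following example shows that weak compactness does not suffice in Theorem 3.3(i),(ii).

**Example 3.4.** Let $f\colon\ell^2\to\ell^2$ be the Kakutani-type map $f(u)=(\sqrt{1-\|u\|^2},u_1,u_2,\dots)$ for $\|u\|\le1$, and $f(u)=f(u/\|u\|)$ otherwise. It is continuous, has values of norm one and has no fixed point. On $Y=\mathbb R\times\ell^2$ put $m(t,u)=t\,f(u/t^2)$ for $t>0$ and $m(t,u)=0$ for $t\le0$. Let
$$\mathcal D(t,u)=\operatorname{cone}\{-(1,m(t,u))\},\qquad A=\{(t,u)\mid\|u\|\le t\le1\}.$$
Then $\mathcal D$ is continuous and $A$ is weakly compact and convex. No point of $A$ with $t<1$ is minimal, since $(t,u)+\varepsilon(1,m(t,u))\in A$ for small $\varepsilon>0$. Yet $0\in\operatorname{Nd}(A)$, because $-(t,u)\in\mathcal D(t,u)$ with $t>0$ would mean $u/t^2=f(u/t^2)$.

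### 3.2 Weakly compact convex sets

Under (R) and a Lipschitz condition the fixed point argument can be replaced by a descent argument. We cut $A$ by a hyperplane slightly below a minimal element and move towards this slice. We always aim at a point of the slice which comes nearly closest to being an improvement. Condition (R) ensures that the margin by which the slice fails to be an improvement does not collapse on the way. The argument is in the spirit of the multidirectional mean value inequalities of Clarke and Ledyaev [4], where the set of directions is fixed.

We need Troyanski's theorem [23]: the closed linear span of a weakly compact subset of a Banach space has an equivalent norm $|\cdot|$ which is locally uniformly rotund. This means that
$$2|a|^2+2|a_n|^2-|a+a_n|^2\to0\quad\Longrightarrow\quad a_n\to a. \tag{3}$$

**Theorem 3.5.** *Let $Y$ be a Banach space and let $\mathcal D$ be locally Lipschitz and satisfy (R). Let $A$ be convex and weakly compact, or let $A$ be closed and convex and $Y$ reflexive. Then, in the norm topology,*
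$$\operatorname{Pos}(A)\subseteq\operatorname{Min}(A)\subseteq\operatorname{cl}\operatorname{Pos}(A).$$

*Proof.* Only the second inclusion needs a proof. After a translation, let $0\in\operatorname{Min}(A)$. By Lemma 2.3(ii) there are $l\in Y^*$ and $r,L>0$ such that
$$l(d)\ge\|d\|\quad\text{and}\quad\operatorname{dist}(d,\mathcal D(z))\le L\|d\|\|y-z\|\qquad\text{for }y,z\in B(0,2r),\ d\in\mathcal D(y). \tag{4}$$
Only cone elements of norm at most $2\|v\|$ matter for the distance of $v$ from a cone. Hence
$$|\operatorname{dist}(v,\mathcal D(y))-\operatorname{dist}(v,\mathcal D(z))|\le2L\|v\|\|y-z\|\qquad\text{for }y,z\in B(0,2r),\ v\in Y. \tag{5}$$

By Lemma 2.4(iii) we may replace $A$ by the weakly compact set $A\cap B(0,r)$. If $l\ge0$ on $A$, then $0\in\operatorname{Pos}(A)$. Otherwise fix $a_0\in A$ with $l(a_0)=-2s_0<0$ and put
$$c:=2r/s_0,\qquad N:=1+3c(1+\|l\|).$$
For $y\in A$, the first inequality in (4) shows that
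$$l(v)=1,\ \ k\in\mathcal D(y),\ \ \|v-k\|\le3c\quad\Longrightarrow\quad\|k\|\le N,\ \ \|v\|\le N. \tag{6}$$
Let $s\in(0,s_0]$ be any number with $\exp(-2LNs)\ge1/2$. As $N$ does not depend on $s$, it suffices to find $x\in\operatorname{Pos}(A)$ with $\|x\|\le2Ns$.

*Step 1: a merit function.* Put
$$\sigma(y):=l(y)+s,\qquad A_+:=\{y\in A\mid\sigma(y)>0\},\qquad H:=\{a\in A\mid\sigma(a)=0\}.$$
The set $H$ is nonempty, convex and weakly compact. For $y\in A_+$ and $a\in H$ let
$$v(y,a):=\frac{y-a}{\sigma(y)},\qquad q(y,a):=\operatorname{dist}(v(y,a),\mathcal D(y)).$$
Then $l(v(y,a))=1$. If $b\in A$ and $\sigma(b)\le0$, the segment $[y,b]$ meets $H$ in a point $a$ with
$$v(y,a)=\frac{y-b}{l(y-b)}. \tag{7}$$

The function $q(y,\cdot)$ is convex and continuous, so it attains its minimum on $H$. By (7) with $b=a_0$, this minimum is at most $c$. Since $0$ is minimal,
$$\gamma:=\min_{a\in H}q(0,a)\in(0,c].$$
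Let $\phi$ be the square of an equivalent locally uniformly rotund norm on the closed span of $A$, scaled so that $0\le\phi\le\gamma/4$ on $A$. Define
$$Q(y):=\min_{a\in H}\big(q(y,a)+\phi(a)\big)\le2c\qquad(y\in A_+).$$

Let $a$ be a minimizer and $(a_n)$ a minimizing sequence of this problem. Evaluating at $(a+a_n)/2$ and using the convexity of $q(y,\cdot)$, we get
$$0\le\tfrac12\phi(a)+\tfrac12\phi(a_n)-\phi\big(\tfrac{a+a_n}2\big)\le\tfrac12\big(q(y,a_n)+\phi(a_n)-Q(y)\big)\to0.$$
So $a_n\to a$ by (3). In particular the minimizer $a(y)$ is unique.

If $y_n\to y$ in $A_+$, then $q(y_n,\cdot)\to q(y,\cdot)$ uniformly on $H$ by (5). Hence $Q(y_n)\to Q(y)$, and $(a(y_n))$ is a minimizing sequence for $y$. Thus $Q$ and $a(\cdot)$ are norm continuous on $A_+$.

*Step 2: a small move.* Fix $y\in A_+$ with $Q(y)>0$ and put $v:=v(y,a(y))$. Then $\|v\|\le N$ by (6). For $0<t<\sigma(y)$ the point $y_t:=y-tv$ lies on the segment $[y,a(y)]$ and $\sigma(y_t)=\sigma(y)-t$, so $y_t\in A_+$.

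Put $a_t:=a(y_t)$ and $v_t:=v(y_t,a_t)$. By Step 1, $v_t\to v$ as $t\downarrow0$. Therefore
$$v(y,a_t)=v_t+\frac{t}{\sigma(y)}(v-v_t)=v_t+o(t). \tag{8}$$
Choose $k_t\in\mathcal D(y_t)$ with $\|k_t-v_t\|\le q(y_t,a_t)+t^2$. For small $t$ we have $\|k_t\|\le N$ by (6). Condition (R) gives $k_t\in\mathcal D(y_t+tk_t)$. Moreover,
$$\|y_t+tk_t-y\|=t\|k_t-v\|\le t\big(Q(y_t)+t^2+\|v_t-v\|\big)=tQ(y)+o(t).$$
So (4) yields $\operatorname{dist}(k_t,\mathcal D(y))\le LNtQ(y)+o(t)$. Together with (8) we obtain
$$Q(y)\le q(y,a_t)+\phi(a_t)\le Q(y_t)+LNtQ(y)+o(t).$$
Consequently the function $G(y):=Q(y)\exp(-2LN\sigma(y))$ satisfies
$$G(y_t)>G(y)\qquad\text{for all small }t>0. \tag{9}$$

*Step 3: reaching the slice.* Let $X_0:=\{y\in A_+\mid G(y)\ge G(0)\}$ and $X:=\operatorname{cl}X_0\subseteq A$. For $y\in X_0$ we have
$$Q(y)\ge G(y)\ge G(0)\ge\gamma/2. \tag{10}$$
The set $X$ is complete, it contains $0$, and $\sigma\ge0$ on $X$. Ekeland's principle [12] gives $x\in X$ with
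$$\sigma(x)+\frac{\|x\|}{2N}\le\sigma(0)=s,\qquad\sigma(x)\le\sigma(y)+\frac{\|y-x\|}{2N}\quad\text{for all }y\in X.$$
In particular $\|x\|\le2Ns$. Suppose that $\sigma(x)>0$. Then $x\in X_0$, because $G$ is continuous on $A_+$. By (9) and (10), the points $x_t$ of Step 2 lie in $X_0$ for small $t>0$. Taking $y=x_t$ gives $t\le t/2$, a contradiction. Hence $\sigma(x)=0$.

*Step 4: properness.* By (10), $q(y,a)\ge\gamma/4$ for all $y\in X_0$ and $a\in H$. By (7) this means
$$\operatorname{dist}(y-b,\mathcal D(y))\ge\tfrac\gamma4\,l(y-b)\qquad\text{for }y\in X_0,\ b\in A,\ \sigma(b)\le0.$$
By (5) the inequality persists for $y=x$. For $y=x$ it also holds if $\sigma(b)>0$, because then its right side is negative. So $x$ minimizes the continuous convex function
$$b\mapsto\tfrac\gamma4\,l(b-x)+\operatorname{dist}(x-b,\mathcal D(x))$$
over $A$. By the subdifferential sum rule, the second summand has a subgradient $l'$ at $x$ such that $(\frac\gamma4l+l')(b-x)\ge0$ for all $b\in A$. The subgradient inequality at $b=x-d$, with $d\in\mathcal D(x)$, shows that $l'\in\mathcal D(x)^*$. Thus $\frac\gamma4l+l'\in\operatorname{int}(\mathcal D(x)^*)$, and $x\in\operatorname{Pos}(A)$. $\square$

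A constant map is Lipschitz and satisfies (R), so Theorem 3.5 contains Petschke's theorem [20] for Banach spaces. We do not know whether continuity of $\mathcal D$ would suffice in place of the Lipschitz condition.

## 4 Characterization results

We now determine the ordering maps for which the properly optimal elements are dense among the optimal elements of the same type. The necessity of (R) will be derived from the following lemma.

**Lemma 4.1.** *If (R) fails, then there are $y,d\in Y$ with*
$$d\in\mathcal D(y),\qquad d\notin\mathcal D(y+td)\ \text{ for }0<t\le1,\qquad-d\notin\mathcal D(y+td)\ \text{ for }|t|\le1.$$

*Proof.* Let $d\in\mathcal D(y)\setminus\mathcal D(y+d)$. By Lemma 2.3(i) there is a largest $t_0\in[0,1)$ with $d\in\mathcal D(y+t_0d)$. Replace $y$ by $y+t_0d$. By pointedness and Lemma 2.3(i), $-d\notin\mathcal D(x)$ for all $x$ near $y$. Now replace $d$ by a small positive multiple of itself. $\square$

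### 4.1 Properly minimal elements

**Theorem 4.2.** *Consider the following statements, in which $A$ and $A_n$ range over all nonempty compact convex subsets of $Y$.*

(a) *$\mathcal D$ satisfies (R).*

(b) *$\operatorname{Min}(A)$ is connected.*

(c) *$\operatorname{Pos}(A)$ is dense in $\operatorname{Min}(A)$.*

(d) *$\operatorname{mGHe}(A)\cup\operatorname{mBe}(A)\cup\operatorname{mBo}(A)$ is dense in $\operatorname{Min}(A)$.*

(e) *If $A_n\to A$ in the Hausdorff metric, then $\operatorname{dist}(\bar y,\operatorname{Min}(A_n))\to0$ for all $\bar y\in\operatorname{Min}(A)$.*

*Then (a) and (b) are equivalent, and they imply (c), (d) and (e). If $\mathcal D$ is continuous and all cones $\mathcal D(y)$ are solid, then all five statements are equivalent.*

*Proof.* Assume (a). By Lemma 2.4(i), (2) and Theorem 3.3(ii),
$$\operatorname{Pos}(A)\subseteq\operatorname{Min}(A)\subseteq\operatorname{Nd}(A)\subseteq\operatorname{cl}\operatorname{Pos}(A). \tag{11}$$
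This gives (c) and (d). With Theorem 3.3(iii) it gives (b), and with Theorem 3.3(iv) it gives (e).

Now let (a) fail. Take $y,d$ from Lemma 4.1 and translate so that $y=0$. Both endpoints of the segment $[-d,d]$ are minimal elements of it, and its midpoint is not. So (b) fails.

Assume in addition that $\mathcal D$ is continuous with solid values, and choose $w\in\operatorname{int}\mathcal D(0)$. By Lemma 2.3(iv) we have $d\notin\operatorname{int}\mathcal D(0)$. Also $-d\notin\mathcal D(0)$, so $d$ and $w$ are linearly independent. We identify $(s,u)\in\mathbb R^2$ with $sd+uw$.

Choose $\rho\in(0,1]$ such that $w\in\operatorname{int}\mathcal D(x)$ for all $x\in[0,\rho]^2$. For these $x$ the number
$$m(x):=\min\{\mu\in\mathbb R\mid d+\mu w\in\mathcal D(x)\}$$
is well defined, because $-w\notin\mathcal D(x)$. We have
$$d+\mu w\in\mathcal D(x)\iff\mu\ge m(x),\qquad d+\mu w\in\operatorname{int}\mathcal D(x)\iff\mu>m(x).$$
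Hence $m$ is continuous by Lemma 2.3(i),(iv), and $m(0,0)\le0<m(\rho,0)$.

Let $g(s):=\eta(s+s^2)$, where $\eta>0$ is so small that $g(\rho)\le\rho$ and $g'(\rho)<m(\rho,g(\rho))$. The continuous function $s\mapsto g'(s)-m(s,g(s))$ is positive at $0$ and negative at $\rho$. Let $s^*\in(0,\rho)$ be its first zero and put $x^*:=(s^*,g(s^*))$. For $0<\theta\le s^*$ consider the compact convex set
$$A_\theta:=\{(s,u)\mid0\le s\le\theta,\ g(s)\le u\le\rho\}.$$

A point $x\in A_\theta$ above the graph of $g$ is not minimal, since $w\in\mathcal D(x)$. At a point $x=(s,g(s))$ with $0<s<s^*$, the tangent vector $d+g'(s)w$ lies in $\operatorname{int}\mathcal D(x)$. So $x-x'\in\mathcal D(x)$ for graph points $x'$ slightly to the left of $x$, and $x$ is not minimal either. Therefore
$$\operatorname{Min}(A_\theta)\subseteq\{0\}\ \text{ for }\theta<s^*,\qquad\operatorname{Min}(A_{s^*})\subseteq\{0,x^*\}.$$

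The vector $k:=d+g'(s^*)w$ is a boundary point of $\mathcal D(x^*)$. So there is $l\in\mathcal D(x^*)^*$ with $l(k)=0$ and $l(w)=1$. For $a=(s,u)\in A_{s^*}\setminus\{x^*\}$, the strict convexity of $g$ gives
$$l(a-x^*)=u-g(s^*)-g'(s^*)(s-s^*)>0.$$
Hence $x^*\in\operatorname{Min}(A_{s^*})$. On the other hand $-k\in T(A_{s^*},x^*)$, so $x^*$ is not properly minimal by Lemma 2.4(ii). Thus (c) and (d) fail for $A_{s^*}$. Letting $\theta\uparrow s^*$ shows that (e) fails. $\square$

Each of the sets $\operatorname{mGHe}(A)$, $\operatorname{mBe}(A)$ and $\operatorname{mBo}(A)$ lies between the sets in (c) and (d). So the theorem decides the density question for each of them. By (11) and Theorem 3.3(i), condition (R) also guarantees that every nonempty compact convex set has a nondominated element, although finite sets may have none (Example 2.5). Combining Theorems 3.5 and 4.2 gives the following.

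**Corollary 4.3.** *Let $Y$ be a Banach space and let $\mathcal D$ be locally Lipschitz with solid values. Then $\operatorname{Pos}(A)$ is norm dense in $\operatorname{Min}(A)$ for every weakly compact convex set $A$ if and only if (R) holds.*

### 4.2 Properly nondominated elements

It was observed in [9, Example 3.9] that Henig properly nondominated elements need not be properly nondominated in the sense of Benson or Borwein. The three notions also have different density properties. For Benson's notion we need the condition
$$z-y\in\mathcal D(y)+\mathcal D(z)\ \Longrightarrow\ z-y\in\mathcal D(z)\qquad\text{for all }y,z\in Y. \tag{S}$$
Clearly (S) implies (R).

**Theorem 4.4.** *The following holds:*

(i) *$\operatorname{ndGHe}(A)=\operatorname{Nd}(A)$ for every set $A$.*

(ii) *$\operatorname{ndBo}(A)$ is dense in $\operatorname{Nd}(A)$ for every compact convex set $A$ if and only if (R) holds.*

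(iii) *Let $\mathcal D$ be locally Lipschitz with solid values, and let $\mathcal D(y)\cap(-\mathcal D(z))=\{0\}$ for all $y,z\in Y$. Then $\operatorname{ndBe}(A)$ is dense in $\operatorname{Nd}(A)$ for every compact convex set $A$ if and only if (S) holds.*

*Proof.* (i) Let $\bar y\in\operatorname{Nd}(A)$. For $y\in A\setminus\{\bar y\}$, Lemma 2.3(iii) gives $l_y\in\operatorname{int}(\mathcal D(y)^*)$ with $l_y(y-\bar y)>0$. As in [9, Theorem 4.4(i)], take $\mathcal K(y)=\{v\mid l_y(v)\ge0\}$ for these $y$, and $\mathcal K(y)=Y$ otherwise.

(ii) Assume (R). By (11) it suffices to show $\operatorname{Pos}(A)\subseteq\operatorname{ndBo}(A)$. Let $x\in\operatorname{Pos}(A)$ with functional $l$.

Let $a_n+d_n\to x$ with $a_n\in A$ and $d_n\in\mathcal D(a_n)$. Each cluster point $a$ of $(a_n)$ satisfies $x-a\in\mathcal D(a)$, so $a=x$ because $x\in\operatorname{Nd}(A)$. Hence $a_n\to x$ by compactness. Lemma 2.3(ii) gives $l(d_n)\ge0$ for large $n$, and so $l(a_n+d_n-x)\ge0$. It follows that $l\ge0$ on $T(M,x)$.

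If $x+v$ dominated $x$ for some $v\in T(M,x)\setminus\{0\}$, then $-v\in\mathcal D(x+v)$. By (R) we would get $-v\in\mathcal D(x)$ and thus $l(v)<0$, a contradiction.

If (R) fails, take $y,d$ from Lemma 4.1 and $A=[y+d/2,\,y+d]$. All points of $A$ are nondominated. For $x=y+td$ with $1/2<t\le1$ we have $-td\in T(A,x)\subseteq T(M,x)$. So $y\in x+T(M,x)$, and $y$ dominates $x$. Hence $\operatorname{ndBo}(A)\subseteq\{y+d/2\}$.

(iii) Assume (S). By (11) it suffices to show $\operatorname{Pos}(A)\subseteq\operatorname{ndBe}(A)$. Suppose that $x\in\operatorname{Pos}(A)$ is dominated by $x+v$, where
$$0\ne v=\lim\lambda_n(a_n+d_n-x),\qquad\lambda_n>0,\ a_n\in A,\ d_n\in\mathcal D(a_n).$$
Then $-v\in\mathcal D(x)$ by (R). We may assume that $a_n\to a\in A$ and $\lambda_n\to\lambda\in[0,\infty]$.

- If $\lambda=\infty$, then $v\in T(M,x)$, which was excluded in (ii).
- If $\lambda=0$, then $v=\lim\lambda_nd_n\in\mathcal D(a)\cap(-\mathcal D(x))$, contrary to the hypothesis.
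- Otherwise $d_n\to x-a+v/\lambda\in\mathcal D(a)$, so $x-a\in\mathcal D(a)+\mathcal D(x)$. By (S) and the minimality of $x$ we get $a=x$. Then $v\in\mathcal D(x)\cap(-\mathcal D(x))$, again a contradiction.

Conversely, assume the density property. As $\operatorname{ndBe}(A)\subseteq\operatorname{ndBo}(A)$, part (ii) gives (R). Suppose that (S) fails for some $y,z$, and put $C:=z-\mathcal D(z)$. Then $y\notin C$, and $b:=y+d\in C$ for some $d\in\mathcal D(y)$. Shortening $d$, we may assume that $y_t:=b-td\notin C$ for $0<t\le1$. By (R), $d\in\mathcal D(y_t)$.

We first show that there are $y'\notin C$ and $d'\in\mathcal D(y')$ with $y'+d'\in\operatorname{int}C$. Fix $w\in\operatorname{int}\mathcal D(z)$ and consider the Gerstewitz functional [15]
$$\xi(x):=\min\{\mu\in\mathbb R\mid x-\mu w\in C\}.$$
It is Lipschitz and satisfies $\xi(x-\mu w)=\xi(x)-\mu$. Moreover $C=\{\xi\le0\}$ and $\operatorname{int}C=\{\xi<0\}$.

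Put $\mu_t:=\xi(y_t)/2>0$ and $y':=y_t-\mu_tw$. Then $y'\notin C$, and $\mu_t\to0$ as $t\downarrow0$. Since $\mathcal D$ is Lipschitz near $b$, there is $d'\in\mathcal D(y')$ with $\|d'-td\|=O(t\mu_t)$. For small $t$ the point $b':=y'+d'$ satisfies
$$\xi(b')=\xi\big(b-\mu_tw+(d'-td)\big)\le-\mu_t+O(t\mu_t)<0,$$
as required.

Now let $A=[y',z]$. Since $y'\notin C$, the element $z$ is minimal, hence nondominated by (2). We have $b'\in M$ and $z-b'\in\operatorname{int}\mathcal D(z)$. By Lemma 2.3(iv), for all $x\in A$ near $z$ and all small $\tau>0$,
$$0\neq x-b'\in\mathcal D\big(x+\tau(b'-x)\big).$$
So $x$ is dominated by the point $x+\tau(b'-x)$ of $x+\operatorname{cone}(M-x)$. Therefore $z\notin\operatorname{cl}\operatorname{ndBe}(A)$, a contradiction. $\square$

The necessity of (S) did not use the hypothesis $\mathcal D(y)\cap(-\mathcal D(z))=\{0\}$. The map on $\mathbb R^3$ from Example 2.5 violates (S) for $y=(2,0,0)$ and $z=(-2,0,0)$, with intermediate point $(0,2,0)$. For this map the Borwein properly nondominated elements are dense in $\operatorname{Nd}(A)$ for every compact convex set $A$, while the Benson properly nondominated elements fail to be dense for some segment.

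Nonconstant maps satisfying (S) and the hypotheses of (iii) exist. An example on $\mathbb R^2$ is $\mathcal D(y)=\{d\mid|d_1|\le\exp(y_2)\,d_2\}$. Here $z-y\in\mathcal D(y)+\mathcal D(z)$ implies $z_2\ge y_2$ and so $\mathcal D(y)\subseteq\mathcal D(z)$.

Table 1 summarizes this section.

| Elements | Dense in | For all compact convex $A$ | Hypotheses beyond the standing ones |
|---|---|---|---|
| mGHe, mBe, mBo | $\operatorname{Min}(A)$ | if and only if (R) | continuous, solid cones (for necessity) |
| ndGHe | $\operatorname{Nd}(A)$ | always, with equality | none |
| ndBo | $\operatorname{Nd}(A)$ | if and only if (R) | none |
| ndBe | $\operatorname{Nd}(A)$ | if and only if (S) | locally Lipschitz, solid cones (for necessity); pointed union of the cones (for sufficiency) |

Table 1: Density of the six types of properly optimal elements.
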